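# Osgood's condition and the last iterate of conjugate gradient-type projection methods for monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feng, Sun and Wang proved that a family of conjugate gradient projection methods converges without Lipschitz continuity, but gave no rate. We make their theorem quantitative for monotone mappings that have a zero and a concave modulus of continuity $\omega$. The residual of the $k$th iterate is at most $C\omega(e^{-\gamma I(1/k)})$, where $I(r)=\int_r^1 ds/\omega(s)$ and the constants do not depend on the dimension. The bound holds for their unchanged algorithm, and for all search directions with the same descent and size properties. For this wider class of directions we also prove a lower bound in terms of the same integral. Hence the class has a dimension-free last-iterate rate if and only if $\omega$ satisfies Osgood's condition $\int_0^1 ds/\omega(s)=\infty$. Adding an angle test to the line search gives a rate for every modulus.

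**MSC:** 65H10; 47H05; 90C60

**Keywords:** monotone equations; conjugate gradient method; projection method; last iterate; Osgood condition

## 1 Introduction

Let $F:R^n\to R^n$ be continuous. We study the system

$$F(x)=0, \tag{1.1}$$

whose solution set $S$ is assumed to be nonempty. For large $n$, a standard approach combines a cheap search direction with the hyperplane projection of Solodov and Svaiter [1], as Zhang and Zhou [2] did for the spectral gradient direction. Feng, Sun and Wang [3] use $d_0=-F(x_0)$ and

$$d_k=-\Big(1+\beta_k\frac{\langle F(x_k),d_{k-1}\rangle}{\|F(x_k)\|^2}\Big)F(x_k)+\beta_kd_{k-1},\qquad |\beta_k|\le t\frac{\|F(x_k)\|}{\|d_{k-1}\|}. \tag{1.2}$$

Their Theorem 2.1 states that the iterates converge to a solution if $F$ is continuous and

$$\langle F(y),y-x^*\rangle\ge0\quad\text{for all }y\in R^n,\ x^*\in S. \tag{1.3}$$

(Their problem also has a constraint set. We omit it, since no step of their algorithm involves it.) The theorem does not say after how many iterations the residual becomes small and stays small.

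The known rates are of two kinds. The first kind concerns line-search projection methods. Ou and Li [4] give a unified analysis of these methods. Kimiaei, Shabani and Breuß [5] prove $\min_{j\le k}\|F(x_j)\|=O(k^{-1/2})$ for Lipschitz monotone mappings and general directions. This controls the best iterate only. Without Lipschitz continuity, the recent work [6] proves global convergence, as [3] does.

The second kind concerns the last iterate of other methods. For Lipschitz monotone mappings, the extragradient method has the rate $O(k^{-1/2})$ [7–9], and Shen and Kılınç-Karzan [10] treat locally Lipschitz mappings by backtracking. Accelerated schemes are faster in the Lipschitz case [11] and also apply to some Hölder classes [12]. None of these results allows directions such as (1.2), which can make a large angle with $-F(x_k)$. We know of no earlier dimension-free last-iterate bound for the method of [3] under monotonicity, even for Lipschitz $F$, without an error bound or a similar assumption.

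In this paper we determine when such a bound exists. Let $\omega$ be a concave modulus with $\omega(1)\ge1$, and put $I(r)=\int_r^1ds/\omega(s)$. Let $\mathcal E_k(\omega)$ be the supremum of the residuals at iterations $k,k+1,\dots$. It is taken over all dimensions, all monotone mappings with modulus $\omega$, all starting points within distance 1 of $S$, and all directions with the two properties (2.4) below, which (1.2) has. For the line search and projection of [3], Theorems 2.1 and 3.1 give

$$C_2\,e^{-\gamma_2I(1/k)}\le\mathcal E_k(\omega)\le C_1\,\omega\big(e^{-\gamma_1I(1/k)}\big). \tag{1.4}$$

Here $\gamma_1,\gamma_2>0$ depend only on the parameters of the algorithm, and $C_1,C_2>0$ depend also on $\omega$. Thus $\mathcal E_k(\omega)\to0$ exactly when $\int_0^1ds/\omega(s)=\infty$, which is Osgood's uniqueness condition for differential equations [13]. The upper bound covers every method of the form (1.2). The lower bound uses the full freedom in (2.4), and we do not claim it for the recursion (1.2).

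The main difficulty is that, without Lipschitz continuity, the line search lets the angle between the search direction and the projection step tend to $\pi/2$. The method is then not an inexact proximal method with a fixed relative tolerance, in the sense of [14, 15].

We borrow three general ideas. Weighted sums of monotonicity inequalities appear in the ergodic analysis of Monteiro and Svaiter [15]. Weights adapted to the final index are used by Zamani and Glineur [16] for subgradient methods. Plane rotations are the standard hard instances [7, 17].

Section 2 states the algorithm and proves the upper bounds. Section 3 constructs worst-case problems, and Section 4 concludes.

## 2 Algorithm and convergence analysis

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,1]\to[0,\infty)$ with $\omega(0)=0$ and $\omega(1)\ge1$. Thus $r/\omega(r)$ is nondecreasing and at most 1. In this section we assume that

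$$\langle F(x)-F(y),x-y\rangle\ge0\quad\text{for all }x,y, \tag{2.1}$$

$$\|F(x)-F(y)\|\le\omega(\|x-y\|)\quad\text{whenever }\|x-y\|\le1, \tag{2.2}$$

and that $\|x_0-x^*\|\le1$ for some $x^*\in S$. The last condition is a normalization: replacing $F$ by $F(R\,\cdot)/R$ and $x_0$ by $x_0/R$ divides all iterates by $R$.

Define $\Omega(r)=\omega(\min\{r,1\})+\omega(1)r$ for $r\ge0$. This function is concave and strictly increasing, $\Omega(r)\ge r$, and $\Omega\le2\omega$ on $[0,1]$. Subdividing segments shows that $\|F(x)-F(y)\|\le\Omega(\|x-y\|)$ for all $x,y$. The function $s\mapsto I(e^{-s})$ is concave, vanishes at 0 and has slope at most 1. Hence, for $0<r\le1$ and $C\ge1$,

$$I(r^{1/4})\ge\tfrac14I(r),\qquad I(\min\{1,Cr\})\ge I(r)-\log C. \tag{2.3}$$

**Algorithm 2.1**

Step 0. Choose $x_0$, $\rho\in(0,1)$ and $\sigma,\beta,t>0$. Put $\tau=\sqrt{1+t^2}$, choose $\kappa\in[0,1/\tau)$, and let $k=0$.

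Step 1. If $F(x_k)=0$, stop. All later iterates are then understood to equal $x_k$.

Step 2. Choose any $d_k$ such that

$$\langle F(x_k),d_k\rangle=-\|F(x_k)\|^2,\qquad\|d_k+F(x_k)\|\le t\|F(x_k)\|. \tag{2.4}$$

Step 3. Let $y_k=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest $\alpha\in\{\beta,\beta\rho,\beta\rho^2,\dots\}$ with

$$-\langle F(x_k+\alpha d_k),d_k\rangle\ge\max\big\{\sigma\alpha\|d_k\|^2,\ \kappa\|F(x_k+\alpha d_k)\|\|d_k\|\big\}. \tag{2.5}$$

Step 4. Put

$$x_{k+1}=x_k-\xi_kF(y_k),\qquad\xi_k=\frac{\langle F(y_k),x_k-y_k\rangle}{\|F(y_k)\|^2}.$$

Increase $k$ by one and return to Step 1.

For the direction (1.2), $d_k+F(x_k)$ is the component of $\beta_kd_{k-1}$ orthogonal to $F(x_k)$, so (2.4) holds. With this direction and $\kappa=0$, Algorithm 2.1 is the algorithm of [3]. The further half-space projection written there leaves $x_{k+1}$ fixed. A positive $\kappa$ adds an angle test in the spirit of [14].

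By (2.4), $\|F(x_k)\|\le\|d_k\|\le\tau\|F(x_k)\|$. Since $\kappa\tau<1$, continuity shows that (2.5) holds for all small $\alpha$. It also forces $F(y_k)\ne0$, so the algorithm is well defined. We write

$$u_k=x_k-y_k,\quad v_k=F(y_k),\quad\delta_k=\|u_k\|,\quad\ell_k=\frac{\delta_k}{\|v_k\|},\quad c_k=\frac{\langle v_k,u_k\rangle}{\|v_k\|\delta_k},\quad\Delta_k=\|x_{k+1}-x_k\|.$$

The line search gives $\langle v_k,u_k\rangle\ge\sigma\delta_k^2$. Therefore

$$\max\{\sigma\ell_k,\kappa\}\le c_k\le1,\qquad\xi_k=c_k\ell_k,\qquad\Delta_k=c_k\delta_k. \tag{2.6}$$

In this section, $C$ denotes constants that depend only on $\omega(1)$ and the parameters $\rho,\sigma,\beta,t,\kappa$. The first lemma is a quantitative form of the argument in [1, 3].

**Lemma 2.1** *Let $M=1+\frac1\beta+\frac{2+\sigma}{\rho(1/\tau-\kappa)}$. Then*

$$\max\{\|F(x_k)\|,\|v_k\|\}\le M\Omega(\delta_k),\qquad\sum_k\Delta_k^2\le1,\qquad\delta_k\le C\sqrt{\Delta_k}, \tag{2.7}$$

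*and $\{x_k\}$ converges to a point of $S$.*

*Proof* If $\alpha_k=\beta$, then $\|F(x_k)\|\le\delta_k/\beta$. Otherwise the step $\alpha_k/\rho$ was rejected. Dividing the failed test by $\|d_k\|$ gives

$$\|F(x_k)\|/\tau-\Omega(\delta_k/\rho)<\sigma\delta_k/\rho+\kappa\big(\|F(x_k)\|+\Omega(\delta_k/\rho)\big).$$

Since $\Omega(\delta_k/\rho)\le\Omega(\delta_k)/\rho$, both cases give $\|F(x_k)\|\le(M-1)\Omega(\delta_k)$. The bound on $\|v_k\|$ follows.

For every $\bar x\in S$ we have $\langle v_k,y_k-\bar x\rangle\ge0$, and hence

$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-2\xi_k\langle v_k,u_k\rangle+\xi_k^2\|v_k\|^2=\|x_k-\bar x\|^2-\Delta_k^2.$$

Thus $\sum\Delta_k^2\le1$ and $\|F(x_k)\|\le\omega(1)$. It follows that $\delta_k\le\beta\tau\omega(1)$ and $\|v_k\|\le C$. So $\Delta_k\ge\sigma\delta_k^2/\|v_k\|\ge\delta_k^2/C$, which completes (2.7).

By (2.7), $F(x_k)\to0$, so the bounded sequence $\{x_k\}$ has a cluster point in $S$. The distance to that point is nonincreasing, and the whole sequence converges to it. □

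The next lemma is the main estimate. It bounds the final step in terms of any earlier iterate, and each step in between contributes a gain that is linear in its cosine $c_k$.

**Lemma 2.2** *Suppose that iterations $0,\dots,N$ are carried out. Put $K=10/\sigma^2$ and*

$$T_{N+1}=K,\qquad T_k=T_{k+1}+2\ell_k(\ell_k+\xi_k),\qquad G_j=\frac12\sum_{k=j}^Nc_k\log\frac{T_k}{T_{k+1}}.$$

*Then, for every $0\le j\le N$ and every $\bar y\in R^n$,*

$$\Delta_N^2\le4e^{-G_j}\big(\|x_j-\bar y\|^2+T_j\|F(\bar y)\|^2\big). \tag{2.8}$$

*Proof* After shifting the index and the origin, we may assume that $j=0$ and $\bar y=0$. Write $\bar v=F(0)$ and $h=1/\sigma$, and set

$$A_k=\ell_k+\xi_k,\qquad\Lambda_k=2\ell_kA_k,\qquad P_k=T_k-A_k^2,\qquad Q_k=T_{k+1}-\ell_k^2.$$

By (2.6), $\xi_k\le\ell_k\le h$ and $\ell_k^2\le h\xi_k$. Consequently

$$\Lambda_k\le4h^2,\qquad 9h^2\le Q_k\le P_k,\qquad Q_k\ge T_k-K/2, \tag{2.9}$$

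$$P_k-Q_k=2\ell_k^2-\xi_k^2=\frac{2-c_k^2}{2(1+c_k)}\Lambda_k\le\Big(1-\frac{c_k}2\Big)\Lambda_k. \tag{2.10}$$

Define positive weights by $b_0=1$, $b_{k+1}=b_kQ_k/P_k$ and $\mu_k=\xi_kb_k/P_k$.

We compare $v_k$ with an average $w_k$ of $\bar v,v_0,\dots,v_N$. It is defined, together with vectors $g_k$ and $a_k$, by the linear system

$$w_k=g_k+A_ka_k=g_{k+1}+\ell_ka_{k+1},\qquad P_ka_k-Q_ka_{k+1}=\xi_k(v_k-w_k)\qquad(0\le k\le N), \tag{2.11}$$

with boundary conditions $g_0=\bar v$ and $a_{N+1}=0$. The last equation in (2.11) is equivalent to $b_ka_k-b_{k+1}a_{k+1}=\mu_k(v_k-w_k)$.

*(a) Two positive homogeneous solutions.* The system acts on each coordinate separately, so consider it for scalars, with all $v_k=0$.

Let $(g^-,a^-,w^-)$ be the solution computed forwards from $g_0=0$, $a_0=1$. Suppose that $g_k\ge0$ and $a_k>0$. Then $w_k\ge A_ka_k>0$ and $a_{k+1}=(P_ka_k+\xi_kw_k)/Q_k>0$. Moreover,

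$$Q_kg_{k+1}=(Q_k-\ell_k\xi_k)w_k-\ell_kP_ka_k\ge a_k\big[\xi_k(Q_k-\ell_kA_k)-\ell_k(P_k-Q_k)\big]\ge0,$$

because $Q_k-\ell_kA_k\ge7h^2$ and $\ell_k(P_k-Q_k)\le2\ell_k^3\le2h^2\xi_k$. By induction, all $w_k^-$ and $a_k^-$ are positive.

Let $(g^+,a^+,w^+)$ be the solution computed backwards from $g_{N+1}=1$, $a_{N+1}=0$. Suppose that $a_{k+1}\le0$ and $g_{k+1}+ha_{k+1}>0$. Then

$$w_k>(h-\ell_k)|a_{k+1}|\ge0,\qquad a_k=(Q_ka_{k+1}-\xi_kw_k)/P_k<0.$$

Put $D=h-A_k$, so that $g_k+ha_k=w_k-D|a_k|$. This is positive if $D\le0$. If $D>0$, then $h-\ell_k=D+\xi_k$, and $Q_k\le P_k$ gives

$$w_k-D|a_k|\ge w_k\Big(1-\frac D{D+\xi_k}-\frac{D\xi_k}{P_k}\Big)=w_k\xi_k\Big(\frac1{D+\xi_k}-\frac D{P_k}\Big)>0,$$

since $D(D+\xi_k)\le h^2<P_k$. By induction, all $w_k^+$ are positive and $g_0^+>0$.

*(b) The averaging kernel.* A homogeneous solution with $g_0=0$ is a multiple of $(g^-,a^-,w^-)$, and $a_{N+1}^-\ne0$. So the boundary value problem, which is a square linear system, has exactly one solution for any data.

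By (2.11), the number

$$W=b_k(a_k^-g_k^+-a_k^+g_k^-)=b_k(a_k^-w_k^+-a_k^+w_k^-)=b_{k+1}(a_{k+1}^-g_{k+1}^+-a_{k+1}^+g_{k+1}^-)$$

does not depend on $k$. It equals $g_0^+>0$. Put

$$\Gamma_{kl}=w^-_{\min\{k,l\}}w^+_{\max\{k,l\}}/W>0,\qquad\pi_k=w_k^+/W>0.$$

Take the data $v_l=1$, with $\bar v$ and all other $v_k$ equal to zero. The solution is

$$(g_k,a_k)=\frac{\mu_lw_l^+}{W}(g_k^-,a_k^-)\quad(k\le l),\qquad(g_k,a_k)=\frac{\mu_lw_l^-}{W}(g_k^+,a_k^+)\quad(k>l).$$

Indeed, this gives $w_k=\mu_l\Gamma_{kl}$ and

$$b_la_l-b_{l+1}a_{l+1}=\mu_l(W-\mu_lw_l^-w_l^+)/W=\mu_l(1-w_l).$$

For the data $\bar v=1$ and all $v_k=0$, the solution has $w_k=\pi_k$. By linearity, general data give

$$w_k=\pi_k\bar v+\sum_l\Gamma_{kl}\mu_lv_l.$$

If all data equal 1, the solution is $g_k=w_k=1$, $a_k=0$. Hence $\pi_k+\sum_l\Gamma_{kl}\mu_l=1$. Returning to vectors, and using the symmetry of $\Gamma$ and (2.1), we obtain

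$$\sum_k\mu_k\langle v_k-w_k,y_k\rangle=\sum_k\mu_k\pi_k\langle v_k-\bar v,y_k\rangle+\sum_{l<k}\mu_k\mu_l\Gamma_{kl}\langle v_k-v_l,y_k-y_l\rangle\ge0. \tag{2.12}$$

*(c) A telescoping identity.* Let $E_k=2\langle a_k,x_k\rangle-T_k\|a_k\|^2+\|g_k\|^2$. We drop the index $k$ and mark the index $k+1$ by a prime. Substituting $g=w-Aa$ and $g'=w-\ell a'$ gives

$$PE=2\langle Pa,x-Aw\rangle-\|Pa\|^2+P\|w\|^2,$$

$$QE'=2\langle Qa',x'-\ell w\rangle-\|Qa'\|^2+Q\|w\|^2.$$

Now $x'-\ell w=x-Aw-\xi(v-w)$ and $Pa=Qa'+\xi(v-w)$. Therefore

$$PE-QE'=2\xi\langle v-w,x-Aw\rangle-\xi^2\|v-w\|^2+(P-Q)\|w\|^2.$$

Insert $x=y+u$ and $\langle v,u\rangle=\xi\|v\|^2$. This yields

$$PE-QE'=2\xi\langle v-w,y\rangle+\Delta^2-2\xi\langle w,u+\ell v\rangle+\Lambda\|w\|^2.$$

Since $\|u+\ell v\|^2=\Lambda\|v\|^2$, the last three terms sum to at least $(\Delta-\sqrt\Lambda\|w\|)^2$.

Multiply by $b_k/P_k=b_{k+1}/Q_k$, sum over $k$, and apply (2.12). As $E_{N+1}=\|w_N\|^2$ and $\Lambda_N\le Q_N\le K$, we get

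$$E_0\ge\frac{b_{N+1}}{Q_N}\Big[\big(\Delta_N-\sqrt{\Lambda_N}\|w_N\|\big)^2+Q_N\|w_N\|^2\Big]\ge\frac{b_{N+1}}{2K}\Delta_N^2. \tag{2.13}$$

Completing the square in $a_0$ gives $E_0\le\|x_0\|^2/T_0+\|\bar v\|^2$. Finally, (2.9) and (2.10) give

$$\log\frac1{b_{N+1}}\le\sum_k\frac{P_k-Q_k}{Q_k}\le\sum_k\Big(1-\frac{c_k}2\Big)\int_{T_{k+1}}^{T_k}\frac{ds}{s-K/2}\le\log\frac{2T_0}K-G_0.$$

Inserting these two bounds in (2.13) proves (2.8). □

**Theorem 2.1** *Let $F$ satisfy (2.1) and (2.2), and let $\|x_0-x^*\|\le1$ for some $x^*\in S$. Every sequence generated by Algorithm 2.1 converges to a solution of (1.1), and for all $N\ge1$,*

$$\|F(x_N)\|\le C\,\omega\big(e^{-\gamma_1I(1/N)}\big),\qquad\gamma_1=\frac\sigma{48M}. \tag{2.14}$$

*If $\kappa>0$, then also*

$$\|F(x_N)\|\le C\,\Omega\big(\omega(N^{-1/2})^{\kappa/2}\big). \tag{2.15}$$

*The constant $C$ depends only on $\omega(1),\rho,\sigma,\beta,t,\kappa$.*

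*Proof* Convergence was shown in Lemma 2.1. We may assume that $F(x_N)\ne0$. Write $\Delta=\Delta_N\in(0,1]$. Apply (2.8) first with $j=0$, $\bar y=x^*$, and then with $j=k$, $\bar y=x_k$. Using (2.7), we obtain

$$\Delta^2\le4e^{-G_0},\qquad\Delta\le2M\sqrt{T_k}\,\Omega(\delta_k)\quad(0\le k\le N). \tag{2.16}$$

We use the second inequality to bound $G_0$ from below.

Let $\chi(z)=\Omega^{-1}(z)/z$. This function is nondecreasing and at most 1. By (2.6) and (2.7), $c_k\ge\frac\sigma M\chi(\Omega(\delta_k))$. Put $z(s)=\Delta/(3M\sqrt s)$. For $s\in[T_{k+1},T_k]$ we have $T_k\le2s$, so (2.16) gives $\Omega(\delta_k)\ge z(s)$. Hence

$$G_0\ge\frac\sigma{2M}\int_K^{T_0}\chi(z(s))\frac{ds}s=\frac\sigma M\int_{z(T_0)}^{z(K)}\chi(z)\frac{dz}z. \tag{2.17}$$

Let $\delta=\min\{1,\delta_0,\dots,\delta_N\}$. Since $M\ge\sigma$, we have $z(T_0)\le z(K)\le1\le\Omega(1)$. Together with (2.16), this shows that $z(T_0)\le\Omega(\delta)$. Integration by parts gives

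$$\int_{\Omega(\delta)}^{\Omega(1)}\chi(z)\frac{dz}z=\int_\delta^1\frac{dr}{\Omega(r)}+\frac\delta{\Omega(\delta)}-\frac1{\Omega(1)}\ge\frac12I(\delta)-1.$$

On the other hand, $\chi\le1$ gives

$$\int_{z(K)}^{\Omega(1)}\chi(z)\frac{dz}z\le\log\frac1\Delta+C.$$

Combining these estimates with (2.16) and (2.17), we find

$$\log4+2\log\frac1\Delta\ge\frac\sigma M\Big(\frac12I(\delta)-\log\frac1\Delta-C\Big).$$

As $\sigma/M\le1$, it follows that $\Delta\le C\exp(-\frac\sigma{6M}I(\delta))$.

By (2.7), $\delta\le CN^{-1/4}$. So (2.3) gives $I(\delta)\ge\frac14I(1/N)-C$, and

$$\delta_N\le C\sqrt\Delta\le Ce^{-\gamma_1I(1/N)}.$$

Now (2.14) follows from $\|F(x_N)\|\le M\Omega(\delta_N)$, the concavity of $\Omega$, and $\Omega\le2\omega$ on $[0,1]$.

If $\kappa>0$, then $e^{-G_j}\le(K/T_j)^{\kappa/2}$. Taking $\bar y=x^*$ and $\bar y=x_j$ in (2.8) gives

$$\Delta^2\le4(K/T_j)^{\kappa/2}\min\{1,T_j\|F(x_j)\|^2\}\le4\big(K\|F(x_j)\|^2\big)^{\kappa/2}.$$

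Choose $j\le N$ with $\Delta_j\le N^{-1/2}$. Then $\delta_j\le N^{-1/2}/\kappa$, so $\|F(x_j)\|\le C\omega(N^{-1/2})$. Since $\delta_N\le\Delta/\kappa$, (2.15) follows. □

**Remark 2.1** The proofs use (2.2) only on the ball with centre $x^*$ and radius $1+\beta\tau\max_{\|x-x^*\|\le1}\|F(x)\|$, which contains all iterates and trial points. A continuous mapping has a modulus on this ball. Theorem 2.1 therefore applies, with a suitable $\omega$, to every continuous monotone mapping with a zero. The bound (2.14) tends to zero exactly under Osgood's condition, whereas (2.15) does so for every modulus.

## 3 Worst-case results

In this section $\kappa=0$, so the line search is that of [3]. We fix $\rho,\sigma,\beta,t$ and study two problems analytically. The first shows that monotonicity in Theorem 2.1 cannot be replaced by (1.3). The second shows that Osgood's condition is necessary for the class (2.4).

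**Problem 1** Let $n=1$, $x_0=1$ and $F(x)=\min\{x,\varepsilon+|x-1|\}$, where $0<\varepsilon\le\varepsilon_0=1/(2+4\beta)$.

This mapping is 1-Lipschitz and has the sign of $x$, so (1.3) holds with $S=\{0\}$. In one dimension, $d_k=-F(x_k)$ and $x_{k+1}=y_k$. The iterates are positive and decreasing, and they tend to 0 by [3, Theorem 2.1]. They satisfy

$$1-x_{k+1}\le(1+\beta)(1-x_k)+\beta\varepsilon.$$

Let $k$ be the first index with $1-x_k\ge\varepsilon_0$. Then $x_k\ge1/2$, so $F(x_k)\ge\varepsilon_0$. Since $1-x_k\le\varepsilon(1+\beta)^k$, this index tends to infinity as $\varepsilon\to0$. Thus there is no uniform last-iterate rate under (1.3), even for Lipschitz mappings.

**Problem 2** Fix $0<\varepsilon\le1/6$ with $9\varepsilon\le t$ and $1+81\varepsilon^2\le\rho^{-1/4}$. In $R^2$ put

$$p=(\sqrt{1-\varepsilon^2},\varepsilon),\qquad p^\perp=(-\varepsilon,\sqrt{1-\varepsilon^2}),\qquad e_2=(0,1).$$

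Extend $\omega$ by 0 to the left of 0 and by $\omega(1)$ to the right of 1. On the real Euclidean space $\mathbb C^{q+1}\times R^2$ define

$$F(z,s)=\Big(Jz,\ \tfrac12\omega(\langle p,s\rangle)p+\tfrac12\min\{s_2,0\}e_2\Big),\qquad(Jz)_l=i\lambda_lz_l\quad(0\le l\le q), \tag{3.1}$$

where $q$ and the frequencies $\lambda_l\in(0,1/2]$ are chosen below.

The first block is skew-symmetric and the second is the gradient of a convex function. So $F$ is monotone, and $F(0)=0$. For $r=\|x-y\|\le1$ we have $\|F(x)-F(y)\|\le\frac12\omega(r)+\frac12r\le\omega(r)$, so (2.2) holds.

Recall that $\mathcal E_k(\omega)$ is the supremum of $\|F(x_N)\|$ over $N\ge k$, all dimensions, all $F$ and $x_0$ as in Theorem 2.1, and all runs of Algorithm 2.1.

**Theorem 3.1** *Let $\kappa=0$. There is $\gamma_2>0$, depending only on $\rho,\sigma,\beta,t$, with the following property. For every modulus $\omega$ there is $C_2>0$ such that*

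$$\mathcal E_k(\omega)\ge C_2e^{-\gamma_2I(1/k)}\quad\text{for all }k\ge1.$$

*Proof* We construct a run that moves $z$ from each coordinate plane to the next while $\|s\|$ doubles, and that loses little of $\|z\|$ on the way.

We use a large constant $D\ge1$ and a small constant $\theta_*\in(0,1]$. They are chosen in this order and depend only on $\rho,\sigma,\beta,t$. The constants in $O(\cdot)$ and $\asymp$ depend only on these four parameters, and not on $D$ or $\theta_*$.

Suppose first that $r/\omega(r)>\theta_*$ on $(0,1]$, so that $I(1/k)\ge\theta_*\log k$. Take $n=1$, $x_0=1$ and $F(x)=x/(2(1+\beta)k)$. Then $x_k\ge(1-\frac1{2k})^k\ge\frac12$, and the claim holds for any $\gamma_2\ge1/\theta_*$.

Otherwise there is $r_*\in(0,1]$ such that $r/\omega(r)\le\theta_*$ on $(0,r_*]$. As $\mathcal E_k$ is nonincreasing and $C_2$ may depend on $\omega$, it suffices to treat $k\ge4$ with $2/k\le r_*$ and $\omega(1/k)\le1/2$. We use Problem 2.

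*(a) The stages.* Put

$$r_j=2^j/k,\qquad\omega_j=\omega(r_j),\qquad\theta_j=r_j/\omega_j.$$

At the start of stage $j$ we will have $s=r_je_2$, and only the coordinate $z_j$ of $z$ will be nonzero. Call its absolute value $R_j$. We begin with $R_0=1/2$, so $\|x_0\|\le1$.

Stage $j$ is carried out if $r_{j+1}\le r_*$ and $\omega_j\le R_j$. Let $q\ge1$ be the first index for which this fails. At the start of stage $j$ we fix

$$\lambda_{j+1}=\varepsilon^2\omega_j/R_j\le\varepsilon^2,$$

and we put $\lambda_0=\lambda_1$. This is consistent, because all earlier iterates and trial points have $z_{j+1}=0$. We show by induction that the stage can be completed with

$$R_j\ge R_{j+1}\ge R_je^{-O(D\theta_j)}\ge R_j/2. \tag{3.2}$$

Fix $j$, and write $\theta=\theta_j\le\theta_*$ and $\eta=r_j/R_j\le\theta$. The stage has $N_j=\lceil D/(\theta\eta^2)\rceil$ steps. After $m$ of them the iterate will have the form

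$$x=(Rw,\,re_2),\qquad r=r_j\Big(1+\frac m{N_j}\Big),\qquad|w_j|=\cos\frac{\pi m}{2N_j},\qquad|w_{j+1}|=\sin\frac{\pi m}{2N_j},$$

where the other coordinates of $w$ vanish and $R_j/2\le R\le R_j$. Write $z=Rw$. Then $F(x)=(Jz,fp)$ with $f=\frac12\omega(\varepsilon r)$. Let $V=\|Jz\|$.

Concavity of $\omega$ and (3.2) for the preceding stage give $\lambda_{j+1}/4\le\lambda_j\le\lambda_{j+1}$, and

$$\tfrac\varepsilon2\omega_j\le f\le\tfrac12\omega_j,\qquad\tfrac18\varepsilon^2\omega_j\le V\le\varepsilon^2\omega_j\le2\varepsilon f. \tag{3.3}$$

*(b) The next iterate.* Let $m<N_j$. If $\theta_*\le\beta\varepsilon^2/2$, there is $\alpha\in\{\beta,\beta\rho,\dots\}$ such that $U=\alpha f$ satisfies $r_j/\varepsilon\le U<r_j/(\rho\varepsilon)$. Put

$$\xi=\frac{\sigma\alpha^2\|F(x)\|^2}{\sqrt\rho\,V^2},\qquad\zeta=\frac{r_j}{N_j\xi},\qquad r'=r+\xi\zeta.$$

By (3.3), $\xi\asymp\theta^2$ and $\xi\lambda_l\asymp\theta\eta$ for $l=j,j+1$. Also $\zeta=O(r_j\eta)$, so $\zeta\le r_j$ when $\theta_*$ is small.

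Let $w'$ be the unit vector whose coordinates have the absolute values prescribed for $m+1$ and the arguments $\arg w_l-\xi\lambda_l$, where $\arg0=0$. Then

$$1-\langle w,w'\rangle=\tfrac12\|w-w'\|^2=O(\theta^2\eta^2).$$

Consider the equation

$$X^2-R\langle w,w'\rangle X+\xi\zeta(r'+2\zeta)=0. \tag{3.4}$$

Its constant term is positive and at most $4r_j^2/N_j=O(R^2\theta^2\eta^2)$. For small $\theta_*$, its larger root $R'$ is therefore real, and

$$R\ge R'\ge R\big(1-O(\theta^2\eta^2)\big). \tag{3.5}$$

Put $z'=R'w'$ and $x'=(z',r'e_2)$. We show that one iteration of Algorithm 2.1 can take $x$ to $x'$.

*(c) The direction.* Define $u_z$ by $J(z-u_z)=(z-z')/\xi$. Only its coordinates $l=j,j+1$ can be nonzero, and

$$|(u_z)_l|=\frac{|z_l'-(1-i\xi\lambda_l)z_l|}{\xi\lambda_l}\le\frac{\big||z_l'|-|z_l|\big|}{\xi\lambda_l}+\frac{\xi\lambda_l|z_l|}2=O\Big(\frac{r_j}D+r_j\theta\Big).$$

Here we used $\big||z_l'|-|z_l|\big|\le R-R'+\pi R/(2N_j)$. Taking $D$ large and then $\theta_*$ small, we get $\|u_z\|\le r_j\le\varepsilon U$.

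Let $u=(u_z,ap+bp^\perp)$, where

$$a=U+\frac{\alpha V^2-\langle Jz,u_z\rangle}f,\qquad b=\frac{r+2\zeta-\varepsilon a}{\sqrt{1-\varepsilon^2}}.$$

The choice of $a$ gives $\langle F(x),u\rangle=\alpha\|F(x)\|^2$. By (3.3), $|a-U|\le6\varepsilon^2U\le\varepsilon U$. Both $r+2\zeta$ and $\varepsilon a$ lie in $[0,4\varepsilon U]$, so $|b|\le5\varepsilon U$. Hence

$$\|u-\alpha F(x)\|\le\|u_z\|+\alpha V+|a-U|+|b|\le9\varepsilon U\le9\varepsilon\alpha\|F(x)\|.$$

Thus $d=-u/\alpha$ satisfies (2.4). Since $u-\alpha F(x)$ is orthogonal to $F(x)$, we also have

$$\alpha^2\|F(x)\|^2\le\|u\|^2\le\rho^{-1/4}\alpha^2\|F(x)\|^2. \tag{3.6}$$

*(d) The line search and the projection.* Let $y=x-u=(y_z,y_s)$. Then $\langle p,y_s\rangle=\varepsilon r-a<0$, and the second coordinate of $y_s$ is $-2\zeta$. Therefore

$$v:=F(y)=\big((z-z')/\xi,\ -\zeta e_2\big),\qquad x'=x-\xi v.$$

Using $\langle Jy_z,y_z\rangle=0$ and (3.4), we find

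$$\langle v,u\rangle-\xi\|v\|^2=\langle v,x'-y\rangle=\frac{\langle z,z'\rangle-R'^2}\xi-\zeta(r'+2\zeta)=0. \tag{3.7}$$

Also $|\|v\|-V|\le\|Ju_z\|+\zeta=O(\theta V)$. So, for small $\theta_*$, (3.6) and (3.7) give

$$\frac{\langle v,u\rangle}{\sigma\|u\|^2}=\frac1{\sqrt\rho}\cdot\frac{\|v\|^2}{V^2}\cdot\frac{\alpha^2\|F(x)\|^2}{\|u\|^2}\in\Big(1,\frac1\rho\Big).$$

Hence $\alpha$ passes the test (2.5). Every $\alpha'\ge\alpha/\rho$ fails it, because monotonicity gives

$$-\langle F(x+\alpha'd),d\rangle\le-\langle v,d\rangle<\sigma\alpha'\|d\|^2.$$

So Step 3 returns $y$. By (3.7), Step 4 returns $x'$.

Finally, $N_j\theta^2\eta^2\le2D\theta$. Thus (3.5) keeps $R\ge R_je^{-O(D\theta)}\ge R_j/2$ throughout the stage, if $\theta_*$ is small. This closes the induction on $m$ and proves (3.2).

*(e) The final residual.* Stage 0 alone has at least $(R_0/r_0)^2=k^2/4\ge k$ steps. Since $\int_{r_j}^{2r_j}dr/\omega(r)\ge\theta_j/2$, we have $\sum_{j<q}\theta_j\le2I(1/k)$. By (3.2),

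$$R_q\ge\tfrac12e^{-\gamma_2I(1/k)}$$

for some $\gamma_2\ge1/\theta_*$ that depends only on $\rho,\sigma,\beta,t$.

By the definition of $q$, either $\omega_q>R_q$ or $\omega_q\ge r_q>r_*/2$. In both cases $\omega_q\ge r_*R_q$. The residual at the end of the last stage is at least

$$\tfrac12\omega(\varepsilon r_q)\ge\tfrac\varepsilon2\omega_q\ge\tfrac14\varepsilon r_*e^{-\gamma_2I(1/k)}.$$

This proves the theorem. □

The examples have dimension at most $2\log_2k+4$. Theorems 2.1 and 3.1 together give (1.4) and the following criterion.

**Corollary 3.1** *Let $\kappa=0$, and allow all directions satisfying (2.4). Then $\mathcal E_k(\omega)\to0$ if and only if $\int_0^1dr/\omega(r)=\infty$. In particular, for $L\ge1$ there are $C_1,C_2>0$, independent of $k$, such that:*

1. *if $\omega(r)=Lr$, then $C_2k^{-\gamma_2/L}\le\mathcal E_k\le C_1k^{-\gamma_1/L}$;*
2. *if $\omega(r)=Lr\log(e/r)$, then $C_2(\log ek)^{-\gamma_2/L}\le\mathcal E_k\le C_1(\log ek)^{-\gamma_1/(2L)}$.*

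*If $\omega(r)=Lr^\nu$ with $0<\nu<1$, then $\inf_k\mathcal E_k>0$.*

*Proof* The criterion follows from (1.4). In case 1, $I(1/k)=L^{-1}\log k$. In case 2, $I(1/k)=L^{-1}\log\log(ek)$ and $\omega(r)\le2L\sqrt r$. In the Hölder case, $I$ is bounded. □

By contrast, (2.7) gives $\min_{j\le k}\|F(x_j)\|\le C\omega(k^{-1/4})$ for every modulus. When Osgood's condition fails, the residual therefore still becomes small within a dimension-free number of iterations, but it can later return to a fixed positive size. With $\kappa>0$, (2.15) excludes this and gives the rate $O(k^{-\kappa\nu^2/4})$ for monotone $\nu$-Hölder mappings.

## 4 Conclusion

For monotone mappings, we have strengthened the convergence theorem of [3] to a dimension-free bound on the residual of every iterate. The bound tends to zero under Osgood's condition. For the class of directions (2.4) and the original line search, this condition is also necessary. An added angle test gives a rate for every modulus.

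Two questions remain open. We have not determined the best constants $\gamma_1$ and $\gamma_2$. We also do not know whether the two-term recursion (1.2) admits a dimension-free last-iterate rate for some moduli that violate Osgood's condition.
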